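# A Short Proof of the Approximation Scheme for Repeated Games with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric repeated game with restarts, patient players can sustain cooperation by first going through a costly hazing period. Berker and Conitzer formalized the search for the cheapest such period as the problem OptRep. They gave a fully polynomial-time approximation scheme (FPTAS) that takes $O(n\log n+n/\varepsilon^2)$ time on $n$ actions. We prove this guarantee with a simpler algorithm, which takes $O(n/\varepsilon)$ time. The algorithm adapts a known trimming rule for subset sum: group the totals into intervals, and keep the smallest and largest of each. Its approximation guarantee follows from a two-line lemma and one paragraph of argument. The same algorithm solves OptRep exactly in pseudo-polynomial time, and a variant achieves the approximation in $O(n+1/\varepsilon^2)$ time. All running times count arithmetic operations at unit cost.

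## 1 Introduction

A player who can cheat and then anonymously find a new partner has little to fear from retaliation. Cooperation can still be stable if every new partnership is expensive to start. Consider the game in Table 1.

| | $D$ | $M$ | $C$ |
|---|---|---|---|
| $D$ | 6, 6 | 12, 0 | 16, 0 |
| $M$ | 0, 12 | 7, 7 | 0, 0 |
| $C$ | 0, 16 | 0, 0 | 10, 10 |

*Table 1: A symmetric game, with the row player's payoff listed first.*

Two patient players would like to play $C$ forever and earn 10 per round. Against that benchmark, a round of $D$ costs each of them 4, and a round of $M$ costs 3. Cheating beats the benchmark by 2 during $M$ and by 6 during $C$, but the cheater must then pay all the earlier costs again with someone else. So $M$ is safe once more than 2 has been paid, and $C$ is safe once more than 6 has been paid. The plan $(D,D,C,C,\ldots)$ is stable at a cost of 8. The plan $(D,M,C,C,\ldots)$ is stable at a cost of 7, which is optimal.

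Berker and Conitzer [2024] call the general problem OptRep and show that it is NP-hard. Their most involved result, Theorem 4 of their paper, is an FPTAS with running time $O(n\log n+n/\varepsilon^2)$. Its proof rearranges an optimal sequence by thresholds, computes a 2-approximation, rounds the costs, and analyzes the rounded table through five claims and a case distinction. We give a different algorithm that meets the same guarantee in less time and needs none of these steps.

The idea is that the error need not accumulate. If an action is safe after paying $x$, it is safe after paying more. It therefore suffices to follow each partial sum $x$ of an optimal sequence by some total in $[x,x+\delta)$, for a fixed $\delta$. Playing the next action shifts this window without widening it, and our trimming rule never empties a window.

### 1.1 Related Work

The model and the problem are due to Berker and Conitzer [2024]. Their FPTAS builds on the knapsack scheme of Ibarra and Kim [1975], and they suggest improving its running time as future work. We retain one ingredient of that approach: an action of small cost can be repeated to finish a sequence with little overshoot. Fleischmann, Fragkia, and Berker [2025] extend the model to asymmetric games, with hardness results and a pseudo-polynomial algorithm for welfare-maximizing goal sequences. Russell, Leung, and Turrini [2026] study evolutionary dynamics in the prisoner's dilemma with restarts. We know of no other FPTAS for OptRep.

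Keeping the two extreme values of each interval is the trimming rule of Kellerer, Mansini, Pferschy, and Speranza [2003] for subset sum. It is also used by Diao, Liu, and Dai [2017] and developed by Bringmann and Nakos [2021]. Lemma 1 below expresses the basic property of this rule, and we claim no novelty for it.

Those analyses place a reachable sum between two nearby stored sums. That invariant can fail in OptRep, because the lower stored sum may be too small to permit the next action. Our contribution is to observe that the one-sided window invariant survives the thresholds and is all that OptRep requires.

### 1.2 Overview

Section 2 defines the problem and proves the lemma. Section 3 gives the algorithm and the complete proof of the main theorem. Section 4 derives the exact algorithm and the variant for many actions, and Section 5 lists open questions. No proof relies on an outside result.

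## 2 Preliminaries

### 2.1 Problem Instance

An instance consists of an integer $\Delta\ge1$ and $n\ge1$ actions. Action $j$ has an integer *hazing cost* $h^{(j)}\ge1$ and an integer *threshold* $t^{(j)}$. We say that $j$ is *available at* $x$ if $x>t^{(j)}$. An action that is available at $x$ is also available at every larger number.

A sequence of actions $(j_0,\ldots,j_{m-1})$ has partial sums $x_0=0$ and $x_{i+1}=x_i+h^{(j_i)}$, and its *total* is $x_m$. The sequence is *legal* if each $j_i$ is available at $x_i$. It is *feasible* if it is legal and $x_m>\Delta$.

**Definition 1** (OptRep; Berker and Conitzer, 2024). Find a feasible sequence of minimum total. We denote this minimum by $H^*$.

For Table 1 we have $\Delta=6$, and the actions $D$ and $M$ have $(h,t)=(4,-10)$ and $(3,2)$, respectively.

The positivity assumptions lose nothing. Actions of cost zero can be deleted, and if $\Delta=0$, the cheapest remaining action with a negative threshold is optimal.

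We count arithmetic operations, including integer division, at unit cost. All numbers that arise have polynomial bit length. Since a feasible sequence may have to be exponentially long, an action in the output may carry a repetition count.

### 2.2 Windows

Fix $\delta>0$. A *window* is an interval of the form $[x,x+\delta)$.

**Lemma 1.** *Let $B$ be a nonempty finite set of numbers with $\max B-\min B<\delta$. A window that contains an element of $B$ contains $\min B$ or $\max B$.*

*Proof.* Let $b\in B\cap[x,x+\delta)$. If $\min B\ge x$, then $x\le\min B\le b<x+\delta$. Otherwise, $x\le b\le\max B<\min B+\delta<x+\delta$. ∎

## 3 An FPTAS for OptRep

Algorithm 1 sets $\delta=\varepsilon\Delta$ and files totals of at most $\Delta$ into *buckets* $B_k\subseteq[k\delta,(k+1)\delta)$. Totals above $\Delta$ go into a set $F$. It visits the buckets from left to right and extends only the two extremes of each. A total is *generated* if it is placed in a bucket or in $F$.

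---

**Algorithm 1:** FPTAS for OptRep

**Input:** an instance of OptRep and a rational $\varepsilon\in(0,1]$

```
1  δ ← εΔ;  K ← ⌊1/ε⌋;  B_0 ← {0};  B_1, …, B_K, F ← ∅
2  for k = 0, …, K with B_k ≠ ∅:
3      for y ∈ {min B_k, max B_k} and each action j available at y:
4          if h^(j) < δ:  return y + r·h^(j),  where r = ⌊(Δ − y)/h^(j)⌋ + 1
5          z ← y + h^(j)
6          if z ≤ Δ:  add z to B_⌊z/δ⌋;  else add z to F
7  return min F, or "infeasible" if F = ∅
```

Each total $z$ is recorded with the pair $(y,j)$ that produced it. The output sequence is read off by following these records back to 0. On Line 4, the sequence leading to $y$ is followed by $r$ copies of $j$.

---

**Theorem 1.** *For every instance of OptRep and every rational $\varepsilon\in(0,1]$, Algorithm 1 reports "infeasible" if no feasible sequence exists. Otherwise, it returns a feasible sequence whose total $\hat H$ satisfies*
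$$\hat H<H^*+\varepsilon\Delta<(1+\varepsilon)H^*.$$
*It uses $O(n/\varepsilon)$ time and $O(1/\varepsilon)$ working space. In particular, OptRep has an FPTAS with running time $O(n\log n+n/\varepsilon^2)$.*

*Proof.* **(a) Correctness.** The algorithm plays only available actions and returns only totals above $\Delta$, so any sequence it returns is feasible. This settles the case where no feasible sequence exists. Assume from now on that one exists. Since $H^*>\Delta$, it suffices to show that the algorithm returns a total $\hat H<H^*+\delta$.

If it returns on Line 4, then $\hat H\le\Delta+h^{(j)}<H^*+\delta$. Suppose it does not. Line 6 always has $z\ge y+\delta$, so no bucket changes once its turn has begun.

Let $(j_0,\ldots,j_{m-1})$ be an optimal sequence, with partial sums $0=x_0<\cdots<x_m=H^*$, and put $W_i=[x_i,x_i+\delta)$. Take the largest $i$ such that $W_i$ contains a generated total. Such an $i$ exists because $0\in W_0$. Suppose this total lies in a bucket $B_k$. Then $x_i\le\Delta$, so $i<m$. By Lemma 1, $W_i$ contains some $y\in\{\min B_k,\max B_k\}$. Since $y\ge x_i>t^{(j_i)}$, the algorithm plays $j_i$ from $y$ and generates
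$$y+h^{(j_i)}\in W_{i+1},$$
contradicting the choice of $i$. The total therefore lies in $F$, and
$$\hat H=\min F<x_i+\delta\le H^*+\delta.$$

**(b) Time and space complexity.** We need to store only $\min F$ and the two extremes of each bucket, together with their records. This takes $O(1/\varepsilon)$ space and constant time per insertion. Line 3 examines at most $2n(K+1)=O(n/\varepsilon)$ pairs. Each record points to a final extreme of an earlier bucket, so the output is recovered in $O(1/\varepsilon)$ steps. ∎

Neither extreme can be dropped from the algorithm. The maximum is needed to clear thresholds, and the minimum is needed to prevent upward drift.

**Example 1.** Let $\Delta=100$ and $\varepsilon=0.1$, and write actions as pairs $(h,t)$.

- With actions $(60,-1)$, $(61,-1)$, $(40,60)$, the optimum is $61+40=101$. Keeping only minima discards 61 and returns 120.
- With actions $(40,-1)$, $(49,-1)$, $(31,39)$, the optimum is $40+31+31=102$. Keeping only maxima discards 40 and then 80, and returns 120.

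## 4 Exact Solutions and Many Actions

The main theorem also yields the pseudo-polynomial algorithm in Theorem 2 of Berker and Conitzer [2024].

**Corollary 1.** *OptRep can be solved exactly in $O(n\Delta)$ time and $O(\Delta)$ working space.*

*Proof.* Take $\varepsilon=1/\Delta$. Then $H^*\le\hat H<H^*+1$, and both totals are integers. ∎

When $n$ is much larger than $1/\varepsilon$, we can save time by applying Lemma 1 to the costs as well as the totals.

**Proposition 1.** *The approximation guarantee of Theorem 1 can also be achieved in $O(n+1/\varepsilon^2)$ time.*

*Proof.* Delete the actions with $t^{(j)}\ge\Delta$, since an optimal sequence plays only from totals of at most $\Delta$. Give each remaining action the *level* $\max\{0,\lfloor t^{(j)}/\delta\rfloor\}\le K$. At a total in $B_k$, all actions of level below $k$ are available, and none of level above $k$ is.

When processing $B_k$, group the actions of level below $k$ into *classes*. An action of cost $h\le\Delta$ belongs to class $\lfloor h/\delta\rfloor$, and all others belong to a single overflow class. Modify Line 3 to try only:

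- the available actions of level $k$, and
- one cheapest and one most expensive action from each nonempty class.

**(a) Correctness.** The proof of Theorem 1 changes only at the step where $j_i$ is played from $y\in B_k$, and only if $j_i$ has level below $k$. Since $y\in W_i$, the cost $h^{(j_i)}$ lies in the window $[x_{i+1}-y,\ x_{i+1}-y+\delta)$.

If $h^{(j_i)}\le\Delta$, apply Lemma 1 to the costs in its class. Some tried action has its cost in this window, so it generates a total in $W_{i+1}$. This is the same contradiction as before.

If $h^{(j_i)}>\Delta$, the cheapest overflow action generates a total in $F$ that is at most $y+h^{(j_i)}<x_{i+1}+\delta\le H^*+\delta$. This is the required bound.

**(b) Time complexity.** Listing the actions by level takes $O(n+1/\varepsilon)$ time. As $k$ increases, each action enters a class at most once, and that class's two extremes are updated in constant time. Each action is tried at most twice at its own level. Beyond that, each of the $O(1/\varepsilon)$ extended totals tries $O(1/\varepsilon)$ class extremes. ∎

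## 5 Future Work

Theorem 1 and Proposition 1 together give a running time of $O(\min\{n/\varepsilon,\ n+1/\varepsilon^2\})$. This is quadratic when $n$ is about $1/\varepsilon$, and we leave open whether it can be improved in that range.

Another question concerns the asymmetric model of Fleischmann, Fragkia, and Berker [2025]. There each player has a separate total, and an action may decrease one of them. Our argument uses a single increasing total, so an approximation scheme for that model would need further ideas.
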